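# A Quadratic Variation Criterion for Regularized Methods for Monotone Lipschitz Equations with Null Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two regularized methods of Wang, Li, Yao and Jiang seek a common zero of $A+B$ and $G$ by taking splitting steps on $A+B+\beta_nG+\alpha_nF$, where $\beta_n=\alpha_n^\omega$. Their theorems require $G$ to be inverse strongly monotone and $\alpha_n$ to vary slowly. We study the same methods when $G$ is only monotone and Lipschitz continuous. Every parameter sequence admitted by those theorems then fails on one affine problem in $\mathbb R^3$, but oscillating weights can succeed. For single-valued Lipschitz $A$, in each finite dimension at least two, the methods solve all problems if and only if the quadratic variation of $\beta_n$ tends to infinity on late intervals over which the sum of $\alpha_n$ stays bounded away from zero. In infinite dimensions we prove strong convergence under an additional bound on the gaps between oscillations, whose order is sharp for the Tseng-type method. For $\nu$-Hölder $A$, in any dimension at least two, some sequence with $\beta_n=\alpha_n^\omega$ solves all problems exactly when $\omega<\nu/2$. For set-valued $A$, none does.

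**Keywords:** variational inclusion; null point; regularized method; quadratic variation; strong convergence

**MSC:** 47H05; 47J25; 65J20; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given monotone operators $A,B,G$ and a strongly monotone operator $F$, put $\Omega=(A+B)^{-1}(0)\cap G^{-1}(0)$. The variational inclusion and null point problem reads:

$$\text{Find } x^\S\in\Omega \text{ such that } \langle Fx^\S,x-x^\S\rangle\ge0,\quad\forall x\in\Omega. \tag{1}$$

For the inclusion $0\in Ax+Bx$ alone, Tseng [1] showed that the corrected forward–backward iteration

$$y_n=J_{\lambda A}(x_n-\lambda Bx_n),\qquad x_{n+1}=y_n-\lambda(By_n-Bx_n),$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$, converges weakly without inverse strong monotonicity of $B$. So does the proximal contraction method of Zhang and Wang [2]. Hieu, Anh and Ha [3] obtained strong convergence by adding a vanishing term $\alpha_nF$. Further equations can be included by weighting them with powers of $\alpha_n$, as Buong [4] did for potential operators; see also Song and Bazighifan [5].

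In 2023, Wang, Li, Yao and Jiang [6] combined these ideas with multi-step inertia. Their proof shows that the iterates follow the solution $x_\alpha$ of

$$0\in(A+B+\alpha^\omega G+\alpha F)x_\alpha,\qquad 0<\omega<1, \tag{2}$$

provided that

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_{n+1}-\alpha_n}{\alpha_{n+1}\alpha_n^2}\to0. \tag{3}$$

Their algorithms apply the correction step to both $B$ and $G$, yet $G$ is still assumed inverse strongly monotone. They close by asking for strong convergence under weaker conditions.

We let $G$ be merely monotone and Lipschitz, and allow a general weight $\beta_n\to0$ in place of $\alpha_n^\omega$. Convergence then depends on how much the weight oscillates.

- For single-valued Lipschitz $A$ and $2\le\dim H<\infty$, we characterize the sequences that solve all problems. The criterion compares $\sum(\beta_n-\beta_{n-1})^2$ with $\sum\alpha_n$ on intervals (Theorem 2). With $\beta_n=\alpha_n^\omega$, it excludes every monotone sequence and every sequence satisfying (3).
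- For $\nu$-Hölder $A$ and $\omega<\nu/2$, replacing $\alpha_n=n^{-p}$ by $(2+(-1)^n)n^{-p}$, $0<p\le1$, gives strong convergence in every Hilbert space. For $\omega\ge\nu/2$, one planar problem defeats every sequence (Theorem 3).
- The finite-dimensional criterion is insufficient in infinite dimensions. A bound on the gaps between oscillations restores convergence (Theorem 1), and its order cannot be improved for the Tseng-type method (Example 3).

These convergence results cannot be obtained by following (2). In Example 1 the iterates converge to $x^\S$, while $x_\alpha$ converges to a point outside $\Omega$.

Common zeros of monotone Lipschitz operators can be computed by treating the operators separately [7]. Among such results, the closest to ours is due to Sulaver [8], who composes a resolvent with vanishing parameter $r_n$ and a separate fixed-point step. There $\alpha_n=o(r_n^2)$ suffices without inverse strong monotonicity, and the exponent is sharp. In the methods of [6], each step sees only the sum $A+B+\beta_nG$, and even an arbitrarily slowly decreasing weight fails.

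Feng et al. [9] proved that the extragradient method finds a common equilibrium of a periodic sequence of unconstrained bilinear games. Our operators are nonlinear, and our oscillations vanish and compete with the regularization. For the Tikhonov flow of one operator, Cominetti, Peypouquet and Sorin [10] showed that bounded variation of the parameter ensures convergence and that irregular parameters can destroy it. Here regularity has the opposite effect. The mechanism is related to persistent excitation in adaptive control [11]. We also use the familiar device of retaining the dissipation term in a viscosity estimate, as in Maingé [12].

Section 2 collects definitions and two known lemmas. Section 3 contains the algorithms and theorems. Section 4 gives three examples, and Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive constants that do not depend on the running indices and may change from line to line. An *interval* is a finite nonempty set of consecutive positive integers. For an interval $W$ and a sequence $\{a_n\}$, we write $|W|$ for the cardinality and $a(W)=\sum_{n\in W}a_n$.

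**Definition 1.** *A mapping $T:H\to H$ is monotone, $\xi$-strongly monotone, or $\gamma$-inverse strongly monotone if $\langle Tx-Ty,x-y\rangle$ is always at least $0$, $\xi\|x-y\|^2$, or $\gamma\|Tx-Ty\|^2$, respectively, where $\xi,\gamma>0$. For $0<\nu\le1$, it is $\nu$-Hölder if on each bounded set $\|Tx-Ty\|\le C\|x-y\|^\nu$ for some $C$.*

**Definition 2.** *A schedule is a pair of sequences $\alpha_n>0$, $\beta_n\ge0$ that tend to zero, with $\sum_n\alpha_n=\infty$. Put $\beta_0=\beta_1$ and*

$$V_\nu(W)=\sum_{n\in W}|\beta_n-\beta_{n-1}|^{2/\nu}.$$

*The schedule satisfies condition $(\mathrm V_\nu)$ if, for every sequence of intervals $W_j$,*

$$\min W_j\to\infty\ \text{ and }\ \inf_j\alpha(W_j)>0\quad\Longrightarrow\quad V_\nu(W_j)\to\infty.$$

Thus $V_1$ is the quadratic variation of the weights.

**Lemma 1** ([13], Chapter 20). *A continuous monotone mapping $T:H\to H$ is maximally monotone. Its zero set is closed and convex, and $x_n\rightharpoonup x$, $Tx_n\to0$ imply $Tx=0$.*

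**Lemma 2** ([14]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum_n\gamma_n=\infty$ and $\limsup_n b_n\le0$. Then $a_n\to0$.*

## 3. Main Results

We work under the following assumptions.

(A1) $A:H\to H$ is monotone and $\nu$-Hölder, where $0<\nu\le1$.

(A2) $B:H\to H$ is monotone and $L$-Lipschitz.

(A3) $F:H\to H$ is $\xi$-strongly monotone and $L$-Lipschitz.

(A4) $G:H\to H$ is monotone and $L$-Lipschitz.

(A5) $\Omega\ne\emptyset$.

Problem (1) then has a unique solution $x^\S$. Compared with [6], (A4) is weaker and (A1) is stronger. Example 2 shows that some restriction on $A$ is unavoidable. Write

$$T=A+B,\qquad K_n=B+\beta_nG,\qquad M_n=T+\beta_nG.$$

---

**Algorithm 1** Regularized Tseng-type method

**Initialization:** Fix a schedule, $x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. Fix $\tau_n,\epsilon_n\ge0$ with $\sum_n\tau_n<\infty$ and $\epsilon_n/\alpha_n\to0$.

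**Step 1.** Take $w_n$ with $\|w_n-x_n\|\le\epsilon_n$.

**Step 2.** Compute

$$y_n=J_{\lambda_nA}\big(w_n-\lambda_n(K_n+\alpha_nF)w_n\big),\qquad h_n=w_n-y_n-\lambda_n(K_nw_n-K_ny_n).$$

**Step 3.** With $t_n=1$, set

$$x_{n+1}=w_n-t_nh_n,\qquad\lambda_{n+1}=\min\Big\{\lambda_n+\tau_n,\ \frac{\mu\|w_n-y_n\|}{\|Bw_n-By_n\|}\Big\},$$

where the quotient is $+\infty$ if $Bw_n=By_n$.

---

**Algorithm 2** Regularized proximal contraction method

Fix $r\in(0,2)$. Proceed as in Algorithm 1, with $t_n=r\langle w_n-y_n,h_n\rangle/\|h_n\|^2$ if $h_n\neq0$, and $t_n=r$ otherwise.

---

**Remark 1.** *For $\beta_n=\alpha_n^\omega$, these include the two algorithms of [6], whose multi-step inertial point satisfies Step 1 with $\epsilon_n=\sum_{i=1}^N\epsilon_{i,n}$ in their notation. We omit their stepsize restriction involving the inverse strong monotonicity constant of $G$. As in [6, Lemma 8], $\lambda_n$ has a positive limit, because $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_n+\sum_{i\ge n}\tau_i$ is nonincreasing.*

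For a given problem and schedule, a *run* is a sequence generated by either algorithm, with any starting point and any admissible remaining choices. Put

$$z_n=M_ny_n,\qquad s_n=t_n\lambda_n,\qquad\delta_n=\|w_n-y_n\|+\alpha_n,\qquad D_n=\delta_{n-1}^2+\delta_n^2.$$

The definition of the resolvent gives $h_n=\lambda_n(z_n+\alpha_nFw_n)$, so

$$x_{n+1}=w_n-s_n(z_n+\alpha_nFw_n). \tag{4}$$

Finally, let $\ell(x)=\max\{0,\langle Fx^\S,x^\S-x\rangle\}$. This function is Lipschitz, weakly continuous, and zero on $\Omega$.

**Lemma 3.** *Under (A1)–(A5), the sequences $x_n,w_n,y_n$ of any run are bounded. There are a bounded sequence $E_n\ge\|x_n-x^\S\|^2$ and a nonnegative sequence $\zeta_n\to0$ such that, for large $n$, we have $c\le s_n\le C$ and*

$$E_{n+1}\le(1-c\alpha_n)E_n+\alpha_n\big(C\ell(x_n)+\zeta_n\big)-cD_n, \tag{5}$$

$$\|x_{n+1}-x_n\|+\|y_n-x_n\|+\|z_n\|\le C\delta_n, \tag{6}$$

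$$\operatorname{dist}(x_{n+1},\Omega)^2\le\operatorname{dist}(x_n,\Omega)^2+C\alpha_n. \tag{7}$$

*If $x_n\to x^\S$, then $\delta_n\to0$ and $E_n\to0$.*

**Proof.** Put $d_n=\|w_n-y_n\|$, $\phi_n=\langle w_n-y_n,h_n\rangle$ and $\bar\mu=(1+\mu)/2$. By Remark 1, for large $n$,

$$\lambda_n\|K_nw_n-K_ny_n\|\le\Big(\frac{\mu\lambda_n}{\lambda_{n+1}}+\lambda_n\beta_nL\Big)d_n\le\bar\mu d_n.$$

Hence $(1-\bar\mu)d_n\le\|h_n\|\le2d_n$ and $(1-\bar\mu)d_n^2\le\phi_n\le2d_n^2$. Therefore $t_n$ and $s_n$ eventually lie between positive constants.

The quantity $2t_n\phi_n-t_n^2\|h_n\|^2$ equals $d_n^2-\|w_n-y_n-h_n\|^2$ in Algorithm 1 and $(2-r)t_n\phi_n$ in Algorithm 2. In both cases it is at least $c_0d_n^2$ for some $c_0>0$. For $q\in\Omega$, monotonicity gives $\langle z_n,y_n-q\rangle\ge0$. Consequently,

$$\begin{aligned}\|x_{n+1}-q\|^2&=\|w_n-q\|^2-2t_n\langle h_n,y_n-q\rangle-\big(2t_n\phi_n-t_n^2\|h_n\|^2\big)\\&\le\|w_n-q\|^2-2s_n\alpha_n\langle Fw_n,y_n-q\rangle-c_0d_n^2.\end{aligned} \tag{8}$$

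Take $q=x^\S$ and $R_n=\|w_n-x^\S\|$. By (A3),

$$\langle Fw_n,y_n-x^\S\rangle\ge\xi R_n^2-\ell(w_n)-(\|Fx^\S\|+LR_n)d_n.$$

Young's inequality now gives

$$\|x_{n+1}-x^\S\|^2\le(1-2\xi s_n\alpha_n+C\alpha_n^2)R_n^2+2s_n\alpha_n\ell(w_n)+C\alpha_n^2-\tfrac{c_0}2d_n^2.$$

We have $R_n^2\le(1+\epsilon_n)\|x_n-x^\S\|^2+\epsilon_n+\epsilon_n^2$, $\ell(w_n)\le\ell(x_n)+C\epsilon_n$ and $d_n^2\ge\delta_n^2/2-\alpha_n^2$. Since $\epsilon_n=o(\alpha_n)$, there are $c_1,c_2>0$ and $0\le\zeta_n\to0$ such that, for large $n$,

$$\|x_{n+1}-x^\S\|^2\le(1-c_1\alpha_n)\|x_n-x^\S\|^2+\alpha_n\big(C\ell(x_n)+\zeta_n\big)-4c_2\delta_n^2. \tag{9}$$

The term $C\ell(x_n)$ is at most $\frac{c_1}2\|x_n-x^\S\|^2$ plus a constant. Induction in (9) therefore shows that $x_n$ is bounded. By (9), so is $\delta_n$, and hence so are $w_n$ and $y_n$.

Set $E_n=\|x_n-x^\S\|^2+2c_2\delta_{n-1}^2$. Then (9) gives (5) once $c_1\alpha_n\le1/2$, and it also gives the last assertion. Estimate (6) follows from $\|h_n\|\le2d_n$, $z_n=h_n/\lambda_n-\alpha_nFw_n$ and Step 1. For (7), apply (8) with $q=P_\Omega x_n$ and use boundedness. □

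The next lemma turns changes in the weight into information about each operator separately.

**Lemma 4.** *Let $\mathcal R(x)=(\|Tx\|+\|Gx\|)^{2/\nu}$. Under (A1)–(A5), every interval $W$ with $\min W$ sufficiently large satisfies*

$$V_\nu(W)\min_{n\in W}\mathcal R(x_n)\le C\,D(W). \tag{10}$$

**Proof.** The operators $M_n$ have a common $\nu$-Hölder constant on a ball containing the iterates. By (6), $\|x_n-y_n\|\le C\delta_n$ and $\|x_n-y_{n-1}\|\le C\delta_{n-1}$. Using the bound on $z_n$ in (6) and the boundedness of $\delta_n$, we obtain

$$\|M_nx_n\|\le C\delta_n^\nu,\qquad\|M_{n-1}x_n\|\le C\delta_{n-1}^\nu.$$

Moreover,

$$\begin{aligned}(\beta_n-\beta_{n-1})Gx_n&=M_nx_n-M_{n-1}x_n,\\(\beta_n-\beta_{n-1})Tx_n&=\beta_nM_{n-1}x_n-\beta_{n-1}M_nx_n.\end{aligned}$$

Thus $|\beta_n-\beta_{n-1}|^{2/\nu}\mathcal R(x_n)\le CD_n$. Summing over $W$ proves (10). □

To prove nonconvergence, we test the iterates against slowly moving vectors.

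**Lemma 5.** *Assume (A1)–(A5), $\Omega=\{0\}$ and $Fx=x-e$, and consider a run. Let $W_j$ be intervals with $\min W_j\to\infty$. Suppose that for each $j$ there are vectors $u_n$, $\min W_j-1\le n\le\max W_j$, bounded uniformly in $n$ and $j$, and numbers $\kappa_n\ge0$, such that on $W_j$:*

(i) $\|u_n-u_{n-1}\|\le\kappa_n$ *and* $\sum_{n\in W_j}(\alpha_n+\kappa_n^2)\le C$;

(ii) $\langle e,u_n\rangle\ge0$ *and* $\sum_{n\in W_j}\alpha_n\langle e,u_n\rangle\ge c$;

(iii) $\langle y_n,u_n-u_{n-1}\rangle-s_n\langle z_n,u_n\rangle\ge-\kappa_n\|z_n\|-\kappa_n^2\|y_n\|$.

*Then $x_n$ does not converge strongly to $x^\S=0$.*

**Proof.** Suppose that $x_n\to0$. By Lemma 3, $w_n\to0$, $y_n\to0$ and $E_n\to0$. Summing (5) over $W_j$ gives $D(W_j)\to0$. By (4), (iii) and (6),

$$\begin{aligned}&\langle x_{n+1},u_n\rangle-\langle x_n,u_{n-1}\rangle\\&\quad=\langle x_n,u_n-u_{n-1}\rangle-s_n\langle z_n,u_n\rangle+\langle w_n-x_n,u_n\rangle+s_n\alpha_n\langle e-w_n,u_n\rangle\\&\quad\ge c\alpha_n\langle e,u_n\rangle-C\kappa_n\delta_n-\kappa_n^2\|y_n\|-o(\alpha_n).\end{aligned}$$

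Sum over $W_j$. The left side telescopes and tends to zero. By (i) and the Cauchy–Schwarz inequality, the sums of the last three terms tend to zero. This contradicts (ii). □

**Lemma 6.** *Let $\dim H\ge2$ and $0<\nu\le1$. There is a problem $\mathcal P_\nu$ satisfying (A1)–(A5), with $A=0$ if $\nu=1$, that has the following property. If a schedule admits intervals $W_j$ with*

$$\min W_j\to\infty,\qquad\inf_j\alpha(W_j)>0,\qquad\sup_j\sum_{n\in W_j}\big(\beta_n^{1/\nu}-\beta_{n-1}^{1/\nu}\big)^2<\infty, \tag{11}$$

*then no run on $\mathcal P_\nu$ converges strongly to $x^\S$.*

**Proof.** We first construct a monotone map on $\mathbb C=\mathbb R^2$. On $[-\pi/4,\pi/4]$, put $\chi(\theta)=0$ and $\varphi(\theta)=\operatorname{sgn}(\theta)|\theta|^\nu$. On $[\pi/4,7\pi/4]$, put

$$\chi(\theta)=K\sin\big(\tfrac23(\theta-\tfrac\pi4)\big),\qquad\varphi(\theta)=(\tfrac\pi4)^\nu+\int_{\pi/4}^\theta\big(\chi'^2-\chi^2\big).$$

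The integral over the whole arc is $-5\pi K^2/12$. Choose $K>0$ so that it equals $-2(\pi/4)^\nu$. Then $f=\chi^2+i\varphi$ extends to a $2\pi$-periodic $\nu$-Hölder function, which vanishes only on $2\pi\mathbb Z$. Define $Sx=xf(\arg x)$ and $S0=0$.

For $0<|x|\le|y|$, the angle between $x$ and $y$ is at most $C|x-y|/|x|$. Hence

$$|Sx-Sy|\le C|x-y|+C|x|^{1-\nu}|x-y|^\nu.$$

Thus $S$ is $\nu$-Hölder, and it is globally Lipschitz if $\nu=1$.

Off the rays $\theta=0,\pm\pi/4$, the map $S$ is smooth. At a point $x$ of argument $\theta$, for a direction $v=e^{i\theta}(v_1+iv_2)$, we have $S'(x)v=vf(\theta)+e^{i\theta}f'(\theta)v_2$. Therefore

$$\langle S'(x)v,v\rangle=(\chi v_1+\chi'v_2)^2+(\varphi'+\chi^2-\chi'^2)v_2^2\ge0.$$

A line that misses the origin meets these rays in at most three points, so $S$ is monotone along it. By continuity, $S$ is monotone on $\mathbb C$.

Write $H=\mathbb C\oplus H'$, let $e=(1,0)$, and define

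$$T(x,x')=(Sx,x'),\qquad G(x,x')=(-ix,0),\qquad Fy=y-e.$$

Take $(A,B)=(T,0)$ if $\nu<1$, and $(A,B)=(0,T)$ if $\nu=1$. Assumptions (A1)–(A5) hold, with $\Omega=\{0\}$.

Now assume (11). By shortening the intervals, we may assume that $\alpha(W_j)$ is also bounded. Put $\theta_n=\beta_n^{1/\nu}$ and $u_n=(e^{i\theta_n},0)$. For large $n$, we have $\langle e,u_n\rangle\ge1/2$ and $f(\theta_n)=i\beta_n$. In particular, $M_n(tu_n)=0$ for all $t>0$. Letting $t\to\infty$ in $\langle z_n,y_n-tu_n\rangle\ge0$ gives

$$\langle z_n,u_n\rangle\le0. \tag{12}$$

For $|\theta|\le\pi/4$, we have $|f(\theta)-i\beta_n|\ge\nu|\theta-\theta_n|$. On the complementary arc, $|f(\theta)-i\beta_n|\ge c$ for large $n$. Hence every $y=(x,x')$ satisfies

$$\big\|y-|x|u_n\big\|\le C\|M_ny\|.$$

Since $\langle u_n,u_n-u_{n-1}\rangle\ge0$, it follows that

$$\langle y_n,u_n-u_{n-1}\rangle\ge-C|\theta_n-\theta_{n-1}|\,\|z_n\|.$$

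Together with (11) and (12), this verifies the hypotheses of Lemma 5 for large $j$, with $\kappa_n=C|\theta_n-\theta_{n-1}|$. □

**Theorem 1.** *Assume (A1)–(A5). Suppose that the positive integers can be partitioned into consecutive intervals $I_k$ such that*

$$\frac{V_\nu(I_k)}{\alpha(I_k)}\to\infty\qquad\text{and}\qquad|I_k|\,\alpha(I_k)\to0. \tag{13}$$

*Then every run converges strongly to $x^\S$. In particular, this holds if $|\beta_n-\beta_{n-1}|^{2/\nu}/\alpha_n\to\infty$.*

**Proof.** Put $n_k=\min I_k$ and $a_k=\alpha(I_k)$, so that $a_k\to0$ and $\sum_ka_k=\infty$. Let $c,C$ be the constants in (5). For large $k$, the product of the factors $1-c\alpha_n$ over $I_k$ lies in $[1/2,\,1-ca_k/2]$. Iterating (5) gives

$$E_{n_{k+1}}\le\Big(1-\frac{ca_k}2\Big)E_{n_k}+a_kb_k,\qquad b_k=\max_{n\in I_k}\big(C\ell(x_n)+\zeta_n\big)-\frac{cD(I_k)}{2a_k}.$$

We claim that $\limsup_k b_k\le0$. Otherwise, pass to a subsequence on which $b_k\ge b>0$. Since the iterates are bounded, $D(I_k)=O(a_k)$ on this subsequence. By (10) and (13), there are $m_k\in I_k$ with $\mathcal R(x_{m_k})\to0$. Lemma 1 places all weak cluster points of $x_{m_k}$ in $\Omega$, so $\ell(x_{m_k})\to0$. By (6) and the Cauchy–Schwarz inequality,

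$$\max_{n\in I_k}\|x_n-x_{m_k}\|^2\le C|I_k|D(I_k)=O(|I_k|a_k)\to0.$$

Thus $\max_{n\in I_k}\ell(x_n)\to0$, contradicting $b_k\ge b$.

Lemma 2 now gives $E_{n_k}\to0$. For $n\in I_k$, (5) gives $E_n\le E_{n_k}+Ca_k$, so $x_n\to x^\S$. For the last assertion, take $I_k=\{k\}$. □

In finite dimensions the lengths of the intervals do not matter, and for $\nu=1$ we obtain an exact criterion.

**Theorem 2.** *Fix a schedule.*

(i) *If $\dim H<\infty$ and $(\mathrm V_\nu)$ holds, then every run on every problem satisfying (A1)–(A5) converges to $x^\S$.*

(ii) *If $\dim H\ge2$ and $(\mathrm V_1)$ fails, then no run on $\mathcal P_1$ converges strongly to $x^\S$.*

*Consequently, for $\nu=1$ and $2\le\dim H<\infty$, condition $(\mathrm V_1)$ is necessary and sufficient for either algorithm to converge to $x^\S$ on all problems satisfying (A1)–(A5).*

**Proof.** (i) Fix $\eta>0$. For large $n$, let $W_n$ be the shortest interval ending at $n-1$ with $\alpha(W_n)\ge\eta$. Then $\min W_n\to\infty$, and eventually $\alpha(W_n)\le2\eta$. Condition $(\mathrm V_\nu)$ gives $V_\nu(W_n)\to\infty$, while summing (5) shows that $D(W_n)$ is bounded.

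By (10), there are $m_n\in W_n$ with $\mathcal R(x_{m_n})\to0$. Compactness and continuity give $\operatorname{dist}(x_{m_n},\Omega)\to0$. Summing (7) from $m_n$ to $n-1$, we obtain

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\Omega)^2\le2C\eta,$$

where $C$ is independent of $\eta$. Hence $\operatorname{dist}(x_n,\Omega)\to0$, and so $\ell(x_n)\to0$. Inequality (5) and Lemma 2 yield $x_n\to x^\S$.

(ii) If $(\mathrm V_1)$ fails, a subsequence of the offending intervals satisfies (11) with $\nu=1$. Apply Lemma 6. □

We now return to the weights used in [6].

**Theorem 3.** *Let $2\le\dim H\le\infty$, $0<\nu\le1$ and $\omega>0$, and consider schedules with $\beta_n=\alpha_n^\omega$.*

(i) *If $\omega<\nu/2$, $0<p\le1$ and*

$$\alpha_n=\big(2+(-1)^n\big)n^{-p}, \tag{14}$$

*then every run on every problem satisfying (A1)–(A5) converges strongly to $x^\S$.*

(ii) *If $\omega\ge\nu/2$, then no run on $\mathcal P_\nu$ converges strongly to $x^\S$, whatever the schedule.*

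(iii) *If $\alpha_n$ is monotone or satisfies (3), then $(\mathrm V_1)$ fails for every $\omega$. Hence no run on $\mathcal P_1$ converges strongly to $x^\S$.*

**Proof.** (i) Here $|\beta_n-\beta_{n-1}|\sim(3^\omega-1)n^{-p\omega}$. Since $2\omega/\nu<1$, the last assertion of Theorem 1 applies.

For the other two parts, choose intervals with $\min W_j\to\infty$ and $1\le\alpha(W_j)\le2$.

(ii) For large $n$,

$$\big(\beta_n^{1/\nu}-\beta_{n-1}^{1/\nu}\big)^2\le\alpha_n^{2\omega/\nu}+\alpha_{n-1}^{2\omega/\nu}\le\alpha_n+\alpha_{n-1}.$$

Thus (11) holds, and Lemma 6 applies.

(iii) If $\alpha_n$ is monotone, then $\sum_n(\beta_n-\beta_{n-1})^2<\infty$. Under (3), we have $\alpha_{n-1}/\alpha_n=1+o(\alpha_{n-1}^2)$, and therefore $|\beta_n-\beta_{n-1}|=o(\alpha_n^2)$. In both cases $V_1(W_j)$ is bounded. □

**Remark 2.** *In case (i), summing (5) over $[n,2n]$ and applying (10) also gives the rate*

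$$\min_{n\le k\le2n}\big(\|(A+B)x_k\|+\|Gx_k\|\big)=O\big(n^{-p(\nu/2-\omega)}\big).$$

## 4. Examples

The three examples below are analyzed exactly. They concern the path (2), assumption (A1), and the second condition in (13), respectively.

**Example 1.** *Let $H=\mathbb R^3$, with standard basis $e_1,e_2,e_3$, and let*

$$A=0,\qquad Bx=e_3\times x,\qquad Gx=e_1\times x,\qquad Fx=x-e_3.$$

*Then $\Omega=\{0\}$, and a run converges to $x^\S=0$ if and only if its schedule satisfies $(\mathrm V_1)$. However, for every $\omega>0$, the solution of (2) tends to $e_3\notin\Omega$ as $\alpha\to0^+$.*

**Proof.** Sufficiency is Theorem 2(i). For necessity, note that $M_nx=(e_3+\beta_ne_1)\times x$. Let $u_n$ be the unit vector along $e_3+\beta_ne_1$, and put $\kappa_n=|\beta_n-\beta_{n-1}|$. Then $\|u_n-u_{n-1}\|\le\kappa_n$ and $\langle z_n,u_n\rangle=0$. Also,

$$\|y_n-\langle y_n,u_n\rangle u_n\|\le\|z_n\|,\qquad\langle u_n,u_n-u_{n-1}\rangle=\tfrac12\|u_n-u_{n-1}\|^2.$$

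These relations give condition (iii) of Lemma 5. If $(\mathrm V_1)$ fails, conditions (i) and (ii) hold on suitably shortened intervals, as in Lemma 6.

Next, let $u$ be the unit vector along $e_3+\alpha^\omega e_1$. Taking inner products of (2) with $x_\alpha$ and with $u$ gives $\|x_\alpha\|\le1$ and $\langle x_\alpha,u\rangle=\langle e_3,u\rangle$. Since $u\to e_3$, it follows that $x_\alpha\to e_3$. □

With (14) and $\omega<1/2$, the algorithms therefore solve this problem although $\|x_n-x_{\alpha_n}\|\to1$. With $\beta_n=\alpha_n^\omega$ and any sequence satisfying (3), they fail from every starting point.

**Example 2.** *Let $H=\mathbb C$, let $A$ be the normal cone operator of the real axis, and put $B=0$, $Gx=-ix$ and $Fx=x-1$. Then $\Omega=\{0\}$. For every schedule, both algorithms remain at $1$ when started from $x_0=x_1=1$, with the inertial rule of [6] or without inertia.*

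Indeed, $w_n=1$ gives $y_n=\operatorname{Re}(1+i\lambda_n\beta_n)=1$ and $h_n=0$. Thus (A1) cannot be replaced by maximal monotonicity. The same line and rotation are used for a different iteration in [8, Example 5.2].

**Example 3.** *Let $0<\omega<1/2$ and $\mu\in(0,1)$. There are a schedule with $\beta_n=\alpha_n^\omega$ and a problem in $\ell^2$, with $A=0$ and bounded skew-adjoint $B,G$, such that:*

(i) *the schedule satisfies $(\mathrm V_1)$ and has a partition with $V_1(I_k)/\alpha(I_k)\to\infty$ and $|I_k|\alpha(I_k)\le2$;*

(ii) *no run of Algorithm 1 with $\lambda_1=1$ and $\tau_n=0$ converges strongly to $x^\S$.*

The construction uses a slow rotation that carries the test vector into $\ker G$ exactly when the weight jumps up.

**Proof.** *The operators.* Let $e_0,e_1,f_1,e_2,f_2,\dots$ be an orthonormal basis. We choose integers $1=m_0<m_1<\cdots$ inductively. For $j\ge1$, put $b_j=m_j^{-2\omega}$ and

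$$\hat e_j=e_0+\sum_{1\le i<j}\frac{b_j}{b_i}e_i,\qquad\hat f_j=\sum_{1\le i<j}\frac{b_j}{b_i\rho_i}f_i,\qquad\sigma_j=\|\hat e_j\|^2,\qquad\rho_j=\frac{2\pi}{m_j}\sqrt{\frac{\sigma_j}{\sigma_j+1}}.$$

Take $m_j$ so large that

$$\sigma_j\le2,\qquad\|\hat f_j\|\le1,\qquad\rho_j\le\mu,\qquad\rho_j/b_j\le2^{-j}m_{j-1}^{-2}.$$

This is possible because both $b_j$ and $\rho_j/b_j\le2\pi m_j^{2\omega-1}$ tend to zero as $m_j\to\infty$. Let $g=\sum_{i\ge1}(\rho_i/b_i)f_i$, and define

$$Be_0=0,\qquad Be_i=-\rho_if_i,\qquad Bf_i=\rho_ie_i\quad(i\ge1),$$

$$Gx=\langle x,e_0\rangle g-\langle x,g\rangle e_0,\qquad Fx=x-e_0.$$

Both $B$ and $G$ are bounded and skew-adjoint. Since $\ker B=\mathbb Re_0$ and $Ge_0\ne0$, we have $\Omega=\{0\}$. Since $\|B\|\le\mu$, we have $\lambda_n=s_n=1$.

*The schedule.* Divide the positive integers into consecutive intervals $W_j$ of length $m_j^2$. Divide each $W_j$ into $m_j$ blocks of length $m_j$. Set $\alpha_n=1/m_j$ at the first index of each block, and $\alpha_n=1/m_j^2$ elsewhere in $W_j$. Then $1\le\alpha(W_j)\le2$, and each block $I\subset W_j$ satisfies

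$$\alpha(I)\le2/m_j,\qquad V_1(I)\ge\big(m_j^{-\omega}-m_j^{-2\omega}\big)^2.$$

As $\omega<1/2$, these blocks form the partition in (i). For fixed $\eta>0$, any sufficiently late interval $W$ with $\alpha(W)\ge\eta$ contains whole blocks whose $\alpha$-sums total at least $\eta/2$. Hence $(\mathrm V_1)$ holds.

*The test vectors.* Fix $j$, write $m,\sigma,\rho$ for $m_j,\sigma_j,\rho_j$, and put $M=B+b_jG$. Direct calculation gives

$$M\hat e_j=\rho f_j+g_j,\qquad M\hat f_j=\hat e_j-\sigma e_0,\qquad Me_j=-\rho f_j,\qquad Mf_j=\rho(e_j-e_0),$$

where $g_j=b_j\sum_{i>j}(\rho_i/b_i)f_i$ has norm at most $m^{-2}$. For $t\in\mathbb R$, define

$$q(t)=\frac{1-\cos(2\pi t/m)}{\sigma+1},\qquad u(t)=q(t)\hat e_j+(1-\sigma q(t))e_j+\frac\sigma\rho q'(t)f_j.$$

Uniformly in $j$ and $t$, we have $\|u\|\le C$, $\|u'\|\le C/m$ and $\|u''\|\le C/m^2$. The choice of $\rho$ gives $(\sigma/\rho)q''+\rho((\sigma+1)q-1)=0$. Therefore

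$$u'+Mu=q'M\hat f_j+qg_j. \tag{15}$$

Put $u_n=u(n-\min W_j)$. For $n\in W_j$, identity (15) at $t=n-\min W_j$ remains true with $M_n$ in place of $M$. Indeed, $M_n=M$ unless $n$ starts a block, and in that case $q'(t)=0$ and $u(t)=e_j\in\ker G$.

Using skew-adjointness, (15) and Taylor's formula, we obtain

$$\begin{aligned}\langle y_n,u_n-u_{n-1}\rangle-\langle z_n,u_n\rangle&=\langle y_n,u_n-u_{n-1}+M_nu_n\rangle\\&\ge-q'(t)\langle z_n,\hat f_j\rangle-Cm^{-2}\|y_n\|\\&\ge-Cm^{-1}\|z_n\|-Cm^{-2}\|y_n\|.\end{aligned}$$

Since $|W_j|=m^2$, conditions (i) and (iii) of Lemma 5 hold with $\kappa_n=C/m$ for a sufficiently large $C$. Finally, $\langle e_0,u_n\rangle=q(t)\ge0$ and

$$\sum_{n\in W_j}\alpha_n\langle e_0,u_n\rangle\ge\frac1{m^2}\sum_{t=0}^{m^2-1}q(t)=\frac1{\sigma+1}\ge\frac13.$$

Lemma 5 now proves (ii). □

For Algorithm 1, the condition $|I_k|\alpha(I_k)=o(1)$ in Theorem 1 therefore cannot be weakened to $O(1)$, and Theorem 2(i) does not extend to infinite dimensions.

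## 5. Conclusions

Inverse strong monotonicity of $G$ cannot be replaced by monotonicity and Lipschitz continuity in the theorems of [6] while condition (3) is kept. For single-valued Hölder $A$, it can be replaced once the weights oscillate enough, and $\omega=\nu/2$ is the exact threshold for power weights. For Lipschitz operators in each finite dimension at least two, $(\mathrm V_1)$ characterizes the schedules that solve all problems.

We have not characterized all such schedules for $\nu<1$ or in infinite dimensions, and Example 3 covers only Algorithm 1. That example shows that an infinite-dimensional criterion for Algorithm 1 must be strictly stronger than $(\mathrm V_1)$.
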